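\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks[1]

\title{Memoryless BFGS on nonsmooth convex functions:\\ two sharp thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asl and Overton recently showed that on $a\abs{x^{(1)}}+x^{(2)}$ scaled memoryless BFGS with the standard bracketing line search fails when $a\ge\sqrt3$, whereas the unscaled method never fails. We determine what replaces these two thresholds, $\sqrt3$ and $\infty$, when the function is arbitrary.

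Suppose that memoryless BFGS with Wolfe parameter $c_2$ converges, in infinitely many steps, to a nonstationary point of a locally Lipschitz function. Let $L$ and $\delta$ be the largest and smallest norms of Clarke subgradients there. We prove that $\sqrt{L^2/\delta^2-1}$, which equals $a$ for the function above, is at least
\[
 \sqrt{\frac{1-c_2}{1+5c_2}}\quad\text{with scaling},\qquad
 \sqrt{\frac{1-c_2}{1+c_2}}\quad\text{without scaling}.
\]

Both constants are best possible, for all line search parameters $0<c_1<c_2<1$. For each larger $a$, the method can fail on $a\abs{x^{(1)}}+x^{(2)}+\phi(x)$ in $\R^3$ with $\phi$ convex. In one example $\phi$ is $C^\infty$, and failure occurs from an open set of starting points with suitably chosen strong Wolfe steps. In another $\phi$ is $C^1$, and the bracketing search fails from a particular starting point. In the plane, at a kink formed by two $C^1$ pieces with independent gradients, the thresholds remain $\sqrt3$ and $\infty$.
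\end{abstract}

\section{Introduction}
\label{sec:introduction}

Asl and Overton~\cite{AO2021,AO2026} analyzed memoryless BFGS, or L-BFGS-1, on the convex function
\begin{equation}
 f(x)=a\abs{x^{(1)}}+\sum_{i=2}^n x^{(i)},\qquad r:=n-1\ge1,\quad a\ge\sqrt r.
 \label{eq:model}
\end{equation}
Section~2 of~\cite{AO2026} shows that when $a\ge\sqrt{3r}$ the scaled method converges to a nonoptimal point with $x^{(1)}=0$, provided the bracketing line search is used or the Armijo parameter is large enough. Section~3 of that paper shows that the unscaled method detects the unboundedness of~\eqref{eq:model} for every $a$ and every Armijo--Wolfe line search. We ask how far the first threshold can be lowered, and how much of the second result survives, for other functions.

The ratio $a/\sqrt r$ has an intrinsic meaning. For a nonempty compact convex set $K$ with $0\notin K$, put
\begin{equation}
 \delta=\min_{g\in K}\norm g,\qquad L=\max_{g\in K}\norm g,\qquad
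 A(K)=\sqrt{L^2/\delta^2-1}.
 \label{eq:A}
\end{equation}
If $f$ is locally Lipschitz and its Clarke subdifferential~\cite{Clarke} at $\bar x$ does not contain $0$, write $A(\bar x)=A(\partial f(\bar x))$. This number vanishes where $f$ is continuously differentiable, and it equals $a/\sqrt r$ on the kink of~\eqref{eq:model}. It measures the nonsmoothness of $f$ at $\bar x$ relative to the available rate of descent. Given the Wolfe parameter $c_2$, define
\begin{equation}
 a_*=\sqrt{\frac{1-c_2}{1+(1+4\kappa)c_2}},\qquad
 \kappa=\begin{cases}1,&\text{scaled},\\ 0,&\text{unscaled}.\end{cases}
 \label{eq:astar}
\end{equation}

Section~\ref{sec:lower} proves that $A(\bar x)\ge a_*$ whenever an infinite run converges to a nonstationary point $\bar x$. This holds in every dimension and does not require convexity. Section~\ref{sec:examples} shows that, for every $a>a_*$, adding a suitable differentiable convex function of three variables to $a\abs{x^{(1)}}+x^{(2)}$ produces a run whose limit has $A(\bar x)\le a$. Hence \emph{$a_*$ is exactly the infimum of $A(\bar x)$ over all nonstationary limits of the method}. The infimum is unchanged if only convex functions and the bracketing search are allowed. For $c_2=1/2$ the two thresholds are $1/\sqrt7$ and $1/\sqrt3$. They are always less than~$1$, so both methods can be made to fail throughout the range of $a/\sqrt r$ in~\eqref{eq:model}.

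Section~\ref{sec:plane} explains why a third variable is needed. At a planar kink formed by two $C^1$ pieces with linearly independent gradients, the scaled method can stall only if $A(\bar x)\ge\sqrt3$, and the unscaled method cannot stall. In addition, the condition $a\ge\sqrt{3r}$ of~\cite{AO2026} is necessary for failure on~\eqref{eq:model} itself, as the experiments of~\cite{AO2021} suggested.

Unlike the failure theorem of~\cite{AO2026}, our examples do not apply to every starting point, and they are not polyhedral. We do not determine the threshold for polyhedral functions, or decide whether the infimum $a_*$ is attained.

The closest earlier results are those of~\cite{AO2021,AO2026}; the gradient method on~\eqref{eq:model} is treated in~\cite{AO2020}. For full BFGS, Xie~\cite{Xie} recently proved convergence on several classes of nonsmooth convex functions and found a polyhedral counterexample. Diao~\cite{Diao} gave smooth nonconvex counterexamples that cover L-BFGS, in which the directions become orthogonal to the gradients, as they do here. Those papers do not give a threshold on the subdifferential at the limit. Several of our tools are borrowed. The conjugate gradient form of memoryless BFGS is due to Shanno~\cite{Shanno}, and estimating $\norm{d_k}/\abs{g_k^Td_k}$ recursively is a device of Dai and Yuan~\cite{DY}. Prescribing an orbit and then fitting a function to it goes back at least to Powell~\cite{Powell} and Dai~\cite{Dai}.

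\subsection{The two memoryless methods}

Let $f:\R^n\to\R$ be locally Lipschitz and write $g_k=\nabla f(x_k)$. Starting from $d_0=-g_0$, the method sets $x_{k+1}=x_k+t_kd_k$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $d_{k+1}=-H_{k+1}g_{k+1}$, where
\begin{equation}
 H_{k+1}=\omega_kV_k^TV_k+\frac{s_ks_k^T}{s_k^Ty_k},\qquad
 V_k=I-\frac{y_ks_k^T}{s_k^Ty_k},\qquad
 \omega_k=\begin{cases}s_k^Ty_k/\norm{y_k}^2,&\text{scaled},\\ 1,&\text{unscaled}.\end{cases}
 \label{eq:update}
\end{equation}

\subsection{Line search conditions and a normalized recurrence}

Fix $0<c_1<c_2<1$. An Armijo--Wolfe step $t_k>0$ is one for which $f$ is differentiable at $x_{k+1}$ and
\begin{equation}
 f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k.
 \label{eq:AW}
\end{equation}
It is a strong Wolfe step if also $\abs{g_{k+1}^Ts_k}\le c_2\abs{g_k^Ts_k}$. A \emph{run} is a sequence generated by such steps; it stops if $g_k=0$ or no such step exists. The \emph{bracketing search} of~\cite{LO2013} and~\cite[Algorithm~2]{AO2021} first tries $t=1$. A trial that violates the Armijo condition becomes an upper bound. A trial that violates only the Wolfe condition becomes a lower bound, the initial lower bound being $0$. The search doubles $t$ until it has an upper bound, and then bisects.

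We normalize the directions by
\[
 z_k=\frac{d_k}{-g_k^Td_k},\qquad\text{so that}\qquad
 g_k^Tz_k=-1,\quad s_k=\alpha_kz_k,\quad \alpha_k:=-g_k^Ts_k>0,
\]
and define
\begin{gather*}
 \theta_k=\frac{g_{k+1}^Ts_k}{y_k^Ts_k},\qquad p_k=g_{k+1}-\theta_ky_k,\qquad
 Q_k=\begin{cases}\norm{y_k}^2,&\text{scaled},\\ s_k^Ty_k,&\text{unscaled},\end{cases}\\
 D_k=\norm{p_k}^2+\theta_k^2Q_k,\qquad N_k=p_k^Tg_k+\theta_kQ_k,\qquad \mu_k=1-N_k/D_k.
\end{gather*}
The definitions and the Wolfe condition give
\begin{equation}
 p_k^Tz_k=0,\qquad y_k^Tz_k=\frac1{1-\theta_k}\ge1-c_2,\qquad
 -\frac{c_2}{1-c_2}\le\theta_k<1.
 \label{eq:basic}
\end{equation}
Since $V_kg_{k+1}=p_k$ and $s_k/(s_k^Ty_k)=(1-\theta_k)z_k$, the update~\eqref{eq:update} yields
\[
 d_{k+1}=\omega_k\bigl[(1-\theta_k)(p_k^Ty_k-\theta_kQ_k)z_k-p_k\bigr],\qquad
 -g_{k+1}^Td_{k+1}=\omega_kD_k>0.
\]
From $(1-\theta_k)y_k=p_k-g_k$ we get
\begin{equation}
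 (1-\theta_k)(p_k^Ty_k-\theta_kQ_k)=D_k-N_k=\mu_kD_k.
 \label{eq:muD}
\end{equation}
Therefore
\begin{equation}
 z_{k+1}=\mu_kz_k-\frac{p_k}{D_k},\qquad y_k^Tz_{k+1}=-\frac{\theta_kQ_k}{D_k},
 \label{eq:recurrence}
\end{equation}
where the second identity follows from the secant equation $H_{k+1}y_k=s_k$. The thresholds~\eqref{eq:astar} will turn out to mark the point at which $\mu_k$ can exceed~$1$.

\section{A lower bound for scaled and unscaled L-BFGS-1}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
Consider an infinite run of either method on a locally Lipschitz function. Let $K$ be a compact convex set with $0\notin K$ and $\dist(g_k,K)\to0$. For the unscaled method, assume also that $s_k^Ty_k\to0$. Then $A(K)\ge a_*$.

In particular, if an infinite run of either method converges to $\bar x$ and $0\notin\partial f(\bar x)$, then $A(\bar x)\ge a_*$.
\end{theorem}

The proof shows that, below the threshold, every step brings $z_k$ closer to a fixed vector. In the following lemma we drop the index $k$ and write $g'=g_{k+1}$ and $z'=z_{k+1}$. Its proof uses only the algebraic relations above.

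\begin{lemma}
\label{lem:decrease}
Let $0\le a<a_*$ and $L^2=1+a^2$, and set $\Gamma=2-(1+c_2)L^2>0$. Suppose that $\norm g,\norm{g'}\le L$ and $e^Tg,\,e^Tg'\ge1$ for a unit vector $e$. In the unscaled case, suppose also that $Q\le\Gamma/2$. Then
\[
 \Delta:=D\bigl(\norm{z+e}^2-\norm{z'+e}^2\bigr)\ge\Gamma/4.
\]
\end{lemma}

\begin{proof}
Note that $L^2<2$ and $\Gamma\le2-L^2$. The components of $g$ and $g'$ orthogonal to $e$ have norm at most $a$. Hence $g^Tg'\ge1-a^2$ and $\norm y^2\le4a^2$. Let $P=e^Tp$. Using~\eqref{eq:recurrence}, $p^Tz=0$ and $(1-\mu)D=N$, we find
\begin{equation}
 \Delta=N\bigl[(1+\mu)\norm z^2+2e^Tz\bigr]+2P-\frac{\norm p^2}{D}.
 \label{eq:Delta}
\end{equation}

We first show that $N\ge0$ always, and that
\begin{equation}
 4P-2-N\ge\Gamma/2
 \label{eq:margin}
\end{equation}
unless the method is scaled and $\theta>1/3$.

Suppose $\theta<0$, and let $c=-\theta/(1-\theta)\in(0,c_2]$. Then $(1-c)p=g'-cg$, so
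\[
 (1-c)N=g^Tg'-c\norm g^2-cQ\ge1-a^2-c_2(1+a^2)-c_2Q=\Gamma-c_2Q.
\]
This is positive in the unscaled case. In the scaled case it is at least $1-c_2-(1+5c_2)a^2>0$. Moreover $N\le p^Tg$ and $4e^Tg\le2+2\norm g^2$, so
\begin{align*}
 (1-c)(4P-2-N)&\ge4e^Tg'-g^Tg'-4c\,e^Tg+c\norm g^2-2(1-c)\\
 &\ge2-(1+c)L^2\ge\Gamma,
\end{align*}
which gives~\eqref{eq:margin}.

Suppose instead that $\theta\ge0$. Then $p=(1-\theta)g'+\theta g$ lies between $g$ and $g'$, so $P\ge1$ and $N\ge p^Tg\ge1-a^2>0$. In the unscaled case $N\le L^2+\Gamma/2$, which gives~\eqref{eq:margin}. In the scaled case, substituting $2g^Tg'=\norm g^2+\norm{g'}^2-\norm y^2$ shows that
\begin{equation}
 N\le L^2+\tfrac12(3\theta-1)\norm y^2,
 \label{eq:Nbound}
\end{equation}
which gives~\eqref{eq:margin} for $\theta\le1/3$.

Now assume~\eqref{eq:margin}. Then $\norm p^2\ge P^2\ge2P-1>N/2\ge0$, so $B:=2-N/\norm p^2$ lies in $(0,2]$. Since $D\ge\norm p^2$, we have $1+\mu\ge B$. Since $z$ is orthogonal to $p$, we have $\abs{e^Tz}\le(1-P^2/\norm p^2)^{1/2}\norm z$. Minimizing the bracket in~\eqref{eq:Delta} over $\norm z$ gives
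\[
 \Delta\ge2P-1-\frac NB\Bigl(1-\frac{P^2}{\norm p^2}\Bigr)
 =\frac1B\Bigl(4P-2-N+\frac{N(P-1)^2}{\norm p^2}\Bigr)\ge\frac\Gamma4.
\]

It remains to treat the scaled method with $\theta>1/3$. From $\norm{p-g}^2=(1-\theta)^2\norm y^2$ we obtain
\[
 3D-2N=2\norm p^2-\norm g^2+(1-2\theta)^2\norm y^2\ge2-L^2>0,
\]
so $1+\mu\ge1/2$. Also $g'^Tz=\theta/(1-\theta)$ and $\norm{2e-g'}^2\le\norm{g'}^2<2$. Hence the bracket in~\eqref{eq:Delta} is at least
\[
 \tfrac12\norm z^2+(2e-g')^Tz+\frac\theta{1-\theta}\ge\frac\theta{1-\theta}-1,
\]
and so $\Delta\ge1-N(1-2\theta)/(1-\theta)$. If $\theta\ge1/2$, then $\Delta\ge1$. If $1/3<\theta<1/2$, then~\eqref{eq:Nbound} and $\norm y^2\le2L^2$ give $N\le3\theta L^2$. Furthermore $1-\theta-6\theta(1-2\theta)=(3\theta-1)(4\theta-1)>0$. Thus $\Delta\ge1-L^2/2\ge\Gamma/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $A(K)<a_*$. Let $\delta e$ be the shortest vector in $K$, with $\norm e=1$, so that $e^Tg\ge\delta$ on $K$. There are $\delta'\in(0,\delta)$ and $a<a_*$ such that, for all large $k$,
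\[
 e^Tg_k\ge\delta',\qquad\norm{g_k}\le\delta'\sqrt{1+a^2}.
\]
The relations \eqref{eq:basic}--\eqref{eq:recurrence} are preserved when $(g_k,z_k,Q_k)$ is replaced by $(g_k/\delta',\delta'z_k,Q_k/\delta'^2)$. After this replacement, Lemma~\ref{lem:decrease} applies for all large $k$. The sequence $D_k$ is bounded, because $g_k$, $\theta_k$ and $Q_k$ are. Thus $\norm{z_k+e}^2$ eventually decreases by at least a fixed positive amount at every step, which is impossible.

If $x_k\to\bar x$, then $g_k\in\partial f(x_k)$ is bounded, so $s_k^Ty_k\to0$. Upper semicontinuity of $\partial f$ gives $\dist(g_k,\partial f(\bar x))\to0$, so we may take $K=\partial f(\bar x)$.
\end{proof}

The gradient method obeys the same bound as the unscaled method. Indeed, its Wolfe condition reads $g'^Tg\le c_2\norm g^2$, which contradicts $g'^Tg\ge1-a^2$ when $\Gamma>0$. The next section therefore shows that the scaled method can stall at points to which neither the unscaled method nor the gradient method can converge in an infinite run.

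\section{Failure of both methods above the bound}
\label{sec:examples}

In this section $x=(u,v,w)\in\R^3$.

\begin{theorem}
\label{thm:examples}
Fix either method, any $0<c_1<c_2<1$, and any $a>a_*$. Consider functions of the form
\begin{equation}
 f(x)=a\abs u+v+\phi(x),\qquad\phi\text{ convex}.
 \label{eq:example}
\end{equation}
\begin{enumerate}
\item[\rm(i)] There are a $C^\infty$ function $\phi$ and a nonempty open set of starting points with the following property. From each of these points, some choice of strong Wolfe steps gives an infinite run converging to a point $\bar x$ near which $\phi(x)=w^2/2$.
\item[\rm(ii)] There are a $C^1$ function $\phi$ and a starting point from which the bracketing search gives an infinite run converging to a point $\bar x$ near which $\phi$ depends only on $w$.
\end{enumerate}
In both cases $\partial f(\bar x)=[-a,a]\times\{1\}\times\{\bar\eta\}$ for some $\bar\eta$. Hence $\bar x$ is not optimal and $A(\bar x)\le a$.
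\end{theorem}

The runs cross the kink at every step and stop short of the minimizer along the search line. This makes $\mu_k>1$, so $z_k$ grows geometrically and turns toward the $w$-axis. The pattern is unstable, and we stabilize it by adjusting $\theta_k$ slightly at each step.

\subsection{The gradients and directions}

For $k\ge1$ we look for gradients and directions of the form
\begin{equation}
 g_k=\begin{bmatrix}(-1)^{k+1}a\\1\\\eta_k\end{bmatrix},\qquad
 z_k=\begin{bmatrix}(-1)^k\zeta_k\\a\zeta_k-1+\eta_k/\epsilon_k\\-1/\epsilon_k\end{bmatrix},
 \label{eq:ansatz}
\end{equation}
with $\epsilon_k>0$. Note that $g_k^Tz_k=-1$. A \emph{state} is a vector $S=(\zeta,U,\eta,\epsilon)$. The extra variable $U$ will record the rescaled distance to the kink. Given $\tau$ and $q$, set
\begin{align*}
 \xi&=\frac1{1+\tau}-2a\zeta,&
 \pi&=\eta-(1+\tau)\xi\epsilon,\\
 D&=1+a^2(1+2\tau)^2+\pi^2+\tau^2(4\kappa a^2+q),&
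 N&=1-a^2(1+2\tau)+\eta\pi-\tau(4\kappa a^2+q),\\
 \mu&=1-N/D,&
 \lambda&=\mu+\epsilon\pi/D,
\end{align*}
and define the next state by
\begin{equation}
 \zeta^+=\frac{a(1+2\tau)}D-\mu\zeta,\qquad U^+=\lambda^2(\xi\zeta-U),\qquad
 \eta^+=\eta-\xi\epsilon,\qquad\epsilon^+=\frac\epsilon\lambda.
 \label{eq:map}
\end{equation}

This map reproduces the method. To see this, suppose that $g_k$ and $z_k$ have the form~\eqref{eq:ansatz}, and that $g_{k+1}$ has that form with $\eta_{k+1}=\eta_k-\xi_k\epsilon_k$. Then $y_k^Tz_k=2a\zeta_k+\xi_k=1/(1+\tau_k)$, so
\[
 \theta_k=-\tau_k,\qquad g_{k+1}^Tz_k=-\frac{\tau_k}{1+\tau_k},\qquad
 p_k=\bigl((-1)^ka(1+2\tau_k),\,1,\,\pi_k\bigr)^T.
\]
Moreover $Q_k=4\kappa a^2+q_k$, where
\begin{equation}
 q_k=\xi_k^2\epsilon_k^2\quad\text{(scaled)},\qquad
 q_k=\frac{\alpha_k}{1+\tau_k}\quad\text{(unscaled)}.
 \label{eq:q}
\end{equation}
Thus $D$, $N$ and $\mu$ agree with their earlier definitions. The first and third components of~\eqref{eq:recurrence} are the formulas for $\zeta^+$ and $\epsilon^+$. The second component is then fixed by $g_{k+1}^Tz_{k+1}=-1$.

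\begin{lemma}
\label{lem:invariant}
Let $a>a_*$ and write $X=(\zeta,U)$. There are a point $X_*=(\zeta_*,U_*)$, a bounded open neighborhood $\mathcal B$ of $X_*$, an affine function $\tau(X)$, and constants $\xi_*>0$, $\nu>1$ with the following property. For all sufficiently small $\sigma\in(0,1)$, the open set
\[
 \Omega=\Bigl\{S:\ X\in\mathcal B,\ \ \epsilon>0,\ \ \abs\eta+\frac{\nu}{\nu-1}\,\epsilon<\sigma\Bigr\}
\]
is mapped into itself by~\eqref{eq:map}, with $\tau=\tau(X)$ and any $q\in[0,\sigma]$. For these $S$ and $q$,
\begin{equation}
 0<\frac{\zeta_*}2<\zeta<2\zeta_*,\quad U>0,\quad\frac{\xi_*}2<\xi<1,\quad\lambda\ge\nu,\quad
 c_1<\frac\tau{1+\tau}<c_2.
 \label{eq:bounds}
\end{equation}
\end{lemma}

\begin{proof}
First put $\eta=\epsilon=q=0$. Then $\lambda=\mu$, and $D$, $N$, $\mu$ depend only on $\tau$:
\begin{gather*}
 D=1+a^2(1+2\tau)^2+4\kappa a^2\tau^2,\qquad N=1-a^2\bigl(1+(2+4\kappa)\tau\bigr),\\
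 \mu D=2a^2(1+\tau)(1+2\tau+2\kappa\tau).
\end{gather*}
With $\tau=c/(1-c)$ and $0<c<1$, we have $\mu>1$ exactly when $a^2>(1-c)/(1+(1+4\kappa)c)$. Since $a>a_*$, there is an open interval $\mathcal I$ of positive $\tau$ on which $\mu>1$ and $c_1<\tau/(1+\tau)<c_2$.

The first two formulas in~\eqref{eq:map} now define a map $X^+=\Psi(X,\tau)$. Its fixed point $X(\tau)$ is given by
\[
 \zeta=\frac{a(1+2\tau)}{(1+\mu)D},\qquad U=\frac{\mu^2\xi\zeta}{1+\mu^2}.
\]
On $\mathcal I$ we have $(1+\mu)D>2a^2(1+\tau)(1+2\tau)$, so $\zeta$, $\xi$ and $U$ are positive there. The Jacobian with respect to $X$ at the fixed point is
\[
 J=\begin{bmatrix}-\mu&0\\\mu^2\chi&-\mu^2\end{bmatrix},\qquad\chi=\frac1{1+\tau}-4a\zeta.
\]
Let a dot denote differentiation with respect to $\tau$ along $X(\tau)$, and consider
\[
 W(\tau)=\det[\dot X,\,J\dot X]=\mu\dot\zeta\,\bigl(\mu\chi\dot\zeta+(1-\mu)\dot U\bigr).
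\]
This is a rational function of $\tau$. We check that it is not identically zero by examining $\tau=-1/2$, where $(1+\mu)D=1$, $\zeta=0$, $\dot\zeta=2a$ and $\xi=\chi=2$. If $\kappa=1$, then at this point $\mu=-a^2/(1+a^2)$ and $\dot U=2\mu^2\dot\zeta/(1+\mu^2)$, so
\[
 W(-1/2)=\frac{8a^2\mu^2(1+\mu)}{1+\mu^2}\ne0.
\]
If $\kappa=0$, put $m=1+2\tau$. As $m\to0$ we have $\mu=a^2m+O(m^2)$ and $\dot U=O(m^2)$, so $W=8a^6m^2+O(m^3)$.

We can therefore choose $\tau_*\in\mathcal I$ with $W(\tau_*)\ne0$. Let $X_*=X(\tau_*)$, and let $\xi_*$ and $\mu_*$ be the corresponding values. Differentiating $X(\tau)=\Psi(X(\tau),\tau)$ shows that $\Psi_\tau:=\partial\Psi/\partial\tau$ equals $(I-J)\dot X$. Hence, at $\tau_*$,
\[
 \det[\Psi_\tau,\,J\Psi_\tau]=(1+\mu_*)(1+\mu_*^2)\,W(\tau_*)\ne0.
\]
The pole-shifting theorem~\cite[Section~5.1]{Sontag} says that, under this condition, $J+\Psi_\tau C$ can be given any monic real quadratic characteristic polynomial by the choice of a row vector $C$. Choose $C$ to make this matrix nilpotent, and a norm on $\R^2$ in which its operator norm is at most $1/4$. Set $\tau(X)=\tau_*+C(X-X_*)$ and fix $\nu\in(1,\mu_*)$.

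Let $\mathcal B$ be a small open ball about $X_*$ in this norm. Then $X\mapsto\Psi(X,\tau(X))$ maps its closure into the concentric ball of half the radius, and all the inequalities~\eqref{eq:bounds} hold strictly on its closure. By uniform continuity, if $\sigma$ is small, then~\eqref{eq:bounds} and $X^+\in\mathcal B$ continue to hold whenever $X\in\mathcal B$ and $\abs\eta,\epsilon,q\le\sigma$. Finally, $\xi<1$ and $\lambda\ge\nu$ give
\[
 \abs{\eta^+}+\frac\nu{\nu-1}\,\epsilon^+\le\abs\eta+\epsilon+\frac\epsilon{\nu-1}
 =\abs\eta+\frac\nu{\nu-1}\,\epsilon.\qedhere
\]
\end{proof}

Both constructions use $\tau_k=\tau(X_k)$ and steps with $\alpha_k\le\epsilon_k$, so~\eqref{eq:q} gives $q_k\in[0,\sigma]$. Thus the states remain in $\Omega$, $\epsilon_{k+1}\le\epsilon_k/\nu$, and $\eta_k$ decreases to a limit $\bar\eta$. Suppose a convex function $f$ has gradient $g_k$ at each $x_k$. Then every step with $k\ge1$ is a strong Wolfe step, because $g_{k+1}^Tz_k\in(-c_2,-c_1)$ and
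\begin{equation}
 f(x_k)-f(x_{k+1})\ge-g_{k+1}^Ts_k>c_1\alpha_k.
 \label{eq:armijo}
\end{equation}

\subsection{The first step}
\label{sec:first}

The method must begin with $d_0=-g_0$. Take $S_1=(\zeta_*,U_*,0,\epsilon_1)\in\Omega$, so that $g_1=(a,1,0)^T$, and define
\[
 z_0=z_1+\frac{g_1}{\norm{g_1}^2},\qquad g_0=-\frac{z_0}{\norm{z_0}^2}.
\]
Then $z_0$ is the normalization of $-g_0$, and $g_1^Tz_0=g_1^Tg_0=0$. A step along $z_0$ that changes the gradient from $g_0$ to $g_1$ has $\theta_0=0$, $p_0=g_1$ and $\mu_0=1$. By~\eqref{eq:recurrence}, it produces the direction $z_1$ for both methods.

Let $z$ be a vector of the form~\eqref{eq:ansatz} for a state in $\Omega$. Both $\epsilon z$ and $\epsilon_1z_0$ equal $(0,0,-1)^T+O(\sigma)$, uniformly. Hence $z_0^Tz/\norm{z_0}^2=(\epsilon_1/\epsilon)(1+O(\sigma))$. We now fix $\sigma$ so small that
\begin{equation}
 -g_0^Tz\ge1\qquad\text{whenever }\epsilon\le\epsilon_1/\sqrt\nu.
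 \label{eq:steep}
\end{equation}
This covers $z_k$ for $k\ge2$, and $-g_0^Tz_1=1$ holds directly. We remain free to take $\epsilon_1$ as small as we wish.

Suppose that we have a convex $C^1$ function $h$ on $\R$ and a convergent sequence $x_{k+1}=x_k+\alpha_kz_k$, $k\ge1$, such that
\[
 F(x):=a\abs u+v+h(w)
\]
has gradient $g_k$ at $x_k$. Suppose also that $\alpha_0>0$ and that $x_0=x_1-\alpha_0z_0$ satisfies
\begin{equation}
 u_0>0,\qquad R:=h(w_0)-h(w_1)\le\alpha_0/2.
 \label{eq:start}
\end{equation}
We modify $F$ so that it has gradient $g_0$ at $x_0$.

Let $\rho=(1-c_1)\alpha_0/8$. Let $\ell$ be the affine function with gradient $g_0-g_1$ and $\ell(x_1)=h(w_1)-2\rho$. Let $\psi$ be a convex $C^\infty$ function with $\psi(t)=0$ for $t\le-\rho$ and $\psi(t)=t$ for $t\ge\rho$. Define
\[
 G(x)=h(w)-\ell(x),\qquad\phi(x)=h(w)+\psi(-G(x)),
\]
and let $f$ be given by~\eqref{eq:example}. The function $(t,t')\mapsto t+\psi(t'-t)$ is convex and nondecreasing in each argument. So $\phi$ is convex, and it is as smooth as $h$. Moreover $f\ge F$ everywhere, with equality where $G>\rho$.

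We have $G(x_1)=2\rho$ and $G(x_0)=2\rho-\alpha_0+R<-\rho$. Thus $f$ is affine near $x_0$ with gradient $g_0$, and
\[
 f(x_0)-f(x_1)=\alpha_0-2\rho>c_1\alpha_0.
\]
Together with $g_1^Tz_0=0$, this shows that the first step satisfies the Armijo and strong Wolfe conditions strictly.

On the segment $[x_k,x_{k+1}]$ with $k\ge1$, we have $w\le w_k$ and hence $h'(w)\le\eta_k$. By~\eqref{eq:ansatz} and~\eqref{eq:steep},
\begin{equation}
 \nabla G^Tz_k=\bigl(a,1,h'(w)\bigr)z_k-g_0^Tz_k\ge g_k^Tz_k+1=0.
 \label{eq:monotone}
\end{equation}
Therefore $f=F$ in a neighborhood of all these segments and of their limit. It follows by induction that $x_0,x_1,\ldots$ is a run of the method on $f$.

\subsection{The two examples}

\begin{proof}[Proof of Theorem~\ref{thm:examples}(i)]
Take $h(w)=w^2/2$ and, for $k\ge1$,
\begin{equation}
 \alpha_k=\xi_k\epsilon_k^2,\qquad u_k=(-1)^{k+1}U_k\epsilon_k^2,\qquad w_k=\eta_k,
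 \label{eq:quadratic}
\end{equation}
with $v_1=0$ and $v_{k+1}=v_k+\alpha_kz_k^{(2)}$. The formulas for $U^+$, $\eta^+$ and $\epsilon^+$ in~\eqref{eq:map} say precisely that $x_{k+1}=x_k+\alpha_kz_k$. Since $U_k>0$, we have $\nabla F(x_k)=g_k$. Since $\norm{s_k}=O(\epsilon_k)$, the iterates converge to a point $\bar x=(0,\bar v,\bar\eta)$. Condition~\eqref{eq:start} holds for small $\alpha_0$, because $u_1>0$ and $R=\alpha_0^2/(2\epsilon_1^2)$. Section~\ref{sec:first} now gives a $C^\infty$ function $\phi$ and one run of the required kind.

Keep $f$ fixed, and start from a point $\tilde x_0$ near $x_0$. The gradient there is still $g_0$. The step to $\tilde x_1=\tilde x_0+\alpha_0z_0$ still satisfies the Armijo and strong Wolfe conditions, and the resulting direction $\tilde z_1$ depends continuously on $\tilde x_0$. Equations~\eqref{eq:ansatz} and~\eqref{eq:quadratic} determine a state $\tilde S_1$ from $\tilde x_1$ and $\tilde z_1$. If $\tilde x_0$ is close enough to $x_0$, then $\tilde S_1\in\Omega$ and $\tilde\epsilon_1\le\sqrt\nu\,\epsilon_1$.

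Continue with the rule~\eqref{eq:quadratic}. By continuity we may assume that $G(\tilde x_1)>\rho$ and $G(\tilde x_2)>\rho$. For $k\ge2$ we have $\tilde\epsilon_k\le\epsilon_1/\sqrt\nu$, so~\eqref{eq:steep} and~\eqref{eq:monotone} apply to the new sequence. Hence $f=F$ near each $\tilde x_k$ with $k\ge1$ and near their limit. By~\eqref{eq:armijo}, the new sequence is also a run with strong Wolfe steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}(ii)]
We choose the steps first and the function afterward. Take $t_0=1$, so that $\alpha_0=\norm{z_0}^{-2}\le\epsilon_1^2$. For $k\ge1$, the vectors $g_{k-1}$, $g_k$ and $s_{k-1}$ determine $d_k$, which is a positive multiple of $z_k$. Let $t_k$ be the integer power of two for which $t_kd_k=\alpha_kz_k$ satisfies
\[
 l_k:=\alpha_k/\epsilon_k\in[32^{-k},\,2\cdot32^{-k}),
\]
and obtain $S_{k+1}$ from~\eqref{eq:map} and~\eqref{eq:q}. Put $m_k=\alpha_k\zeta_k$. Then $l_{k+1}<l_k/16$ and, by~\eqref{eq:bounds}, $m_{k+1}<m_k/4$. Define
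\[
 u_k=\sum_{j\ge k}(-1)^{j+1}m_j,\qquad w_k=\sum_{j\ge k}l_j,\qquad
 v_1=0,\quad v_{k+1}=v_k+\alpha_kz_k^{(2)}.
\]
Then $x_{k+1}=x_k+\alpha_kz_k$, the sequence converges to a point $(0,\bar v,0)$, and
\begin{equation}
 \tfrac34m_k<(-1)^{k+1}u_k<m_k,\qquad w_k\le\tfrac43l_k.
 \label{eq:sizes}
\end{equation}

Set $h(w)=\bar\eta w+h_0(w)$, where $h_0(0)=0$ and $h_0$ is defined as follows. For $w>0$ its derivative is continuous. It equals $\eta_k-\bar\eta$ on $[w_k-l_k/2,\,w_k]$, is affine on $[w_{k+1},\,w_k-l_k/2]$, and is constant on $[w_1,\infty)$. For $w<0$ let
\[
 h_0(w)=Mh_0(-2w),\qquad M=1+8/\xi_*.
\]
Since $\eta_k\downarrow\bar\eta$, the function $h$ is convex and $C^1$, with $h'(0)=\bar\eta$. Also $\nabla F(x_k)=g_k$.

We have $w_0>w_1$ and $h'=\eta_1=0$ on $[w_1,\infty)$, so $R=0$. Furthermore $u_1\ge3\zeta_*\epsilon_1/128$, while $\abs{u_1-u_0}=O(\epsilon_1^2)$. Hence~\eqref{eq:start} holds if $\epsilon_1$ is small. Section~\ref{sec:first} gives a $C^1$ function $\phi$ for which $(x_k)$ is a run.

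It remains to check that the bracketing search returns $t_k$. It accepts $t_0=1$ immediately. Let $k\ge1$. For $0<t\le t_k/2$, the gradient at $x_k+td_k$ is still $g_k$, by~\eqref{eq:sizes} and the definition of $h$. So the Armijo condition holds for these $t$ and the Wolfe condition fails.

Next we compare the three terms of $F=a\abs u+(v+\bar\eta w)+h_0(w)$ at $x_k$ and at $x_k+2s_k$. The first does not decrease, because $2m_k-\abs{u_k}>\abs{u_k}$. The second changes by
\[
 2\alpha_k\bigl(a\zeta_k-1+(\eta_k-\bar\eta)/\epsilon_k\bigr)\ge-2\alpha_k.
\]
Since $w_k-2l_k\le-w_k/2$ and $\eta_k-\bar\eta\ge\xi_k\epsilon_k$, the third increases by at least
\[
 (M-1)h_0(w_k)\ge\frac{M-1}2(\eta_k-\bar\eta)\,l_k\ge\frac{M-1}2\,\xi_k\alpha_k\ge2\alpha_k.
\]
Thus $f(x_k+2s_k)\ge F(x_k+2s_k)\ge F(x_k)=f(x_k)$. By convexity, the Armijo condition fails for every $t\ge2t_k$.

Consequently the search halves $t$ until it reaches $t_k$ if $t_k<1$, doubles $t$ until it reaches $t_k$ if $t_k>1$, and accepts $t_k$ in all cases.
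\end{proof}

The failure has nothing to do with $f$ being unbounded below. Replacing $f(x)$ by the maximum of $f(x)$ and $\norm x-C_0$, with $C_0$ large, gives a coercive convex function. This leaves $f$ unchanged near the runs, and it preserves every violation of the Armijo condition.

\section{Sharpness of \texorpdfstring{$\sqrt3$}{sqrt 3} in two variables}
\label{sec:plane}

The preceding examples need a direction that is almost orthogonal to the gradients on both sides of the kink. In the plane there is no such direction when those gradients are independent, and the thresholds of~\cite{AO2026} reappear.

\begin{theorem}
\label{thm:plane}
Let $f=\max\{f_+,f_-\}$, where $f_\pm$ are $C^1$ functions on $\R^2$. Suppose that $f_+(\bar x)=f_-(\bar x)$ and that $g^\pm=\nabla f_\pm(\bar x)$ are linearly independent. Then no infinite run of the unscaled method converges to $\bar x$. If an infinite run of the scaled method converges to $\bar x$, then
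\begin{equation}
 \norm{g^+-g^-}\ge\frac{\sqrt3}2\bigl(\norm{g^+}+\norm{g^-}\bigr),
 \qquad\text{and hence}\qquad A(\bar x)\ge\sqrt3.
 \label{eq:ellipse}
\end{equation}
\end{theorem}

\begin{proof}
Suppose $x_k\to\bar x$. For large $k$, differentiability implies that exactly one piece is active at $x_k$. Call step $k$ a switch if the active piece changes. There are infinitely many switches, since otherwise Theorem~\ref{thm:lower} would apply with $K=\{g^+\}$ or $K=\{g^-\}$, for which $A(K)=0$.

At a late switch, the vector $(1-\theta_k)z_k$ has the bounded inner products $\theta_k-1$ and $\theta_k$ with $g_k$ and $g_{k+1}$. These two vectors are close to the basis $g^+,g^-$, so $(1-\theta_k)z_k$ is bounded. Since $p_k$ lies on the line through them, $D_k$ is bounded away from zero. By~\eqref{eq:muD} and~\eqref{eq:recurrence}, $z_{k+1}$ is bounded too. Now $y_{k+1}^Tz_{k+1}\ge1-c_2$ forces the next step to be a switch, because $y_j\to0$ along the steps that are not switches.

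Thus all late steps are switches, $z_k$ is bounded, and $y_{k+1}+y_k\to0$. By~\eqref{eq:basic} and~\eqref{eq:recurrence},
\begin{equation}
 1-c_2\le\frac1{1-\theta_{k+1}}=\frac{\theta_kQ_k}{D_k}+o(1).
 \label{eq:theta}
\end{equation}
For the unscaled method $Q_k\to0$, a contradiction. For the scaled method, \eqref{eq:theta} shows that $\theta_k$ is eventually bounded below by a positive constant. We may then take reciprocals. Since $D_k=\norm{g_{k+1}}^2-2\theta_kg_{k+1}^Ty_k+2\theta_k^2\norm{y_k}^2$, we obtain
\begin{align}
 \theta_{k+1}-\theta_k
 &=1+\frac{2g_{k+1}^Ty_k}{\norm{y_k}^2}-3\theta_k-\frac{\norm{g_{k+1}}^2}{\theta_k\norm{y_k}^2}+o(1)\notag\\
 &\le1+\frac{2g_{k+1}^Ty_k}{\norm{y_k}^2}-2\sqrt3\,\frac{\norm{g_{k+1}}}{\norm{y_k}}+o(1).
 \label{eq:drift}
\end{align}
Put $T=\norm{g^+}+\norm{g^-}$. Adding~\eqref{eq:drift} for two consecutive steps gives
\[
 \theta_{k+2}-\theta_k\le4-\frac{2\sqrt3\,T}{\norm{g^+-g^-}}+o(1).
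\]
As $\theta_k$ is bounded, the constant on the right is nonnegative. This is the first inequality in~\eqref{eq:ellipse}.

Let $\delta e$ be the shortest vector in $\partial f(\bar x)=[g^+,g^-]$, with $\norm e=1$. The Cauchy--Schwarz inequality for $g^+$ and $2(e^Tg^-)e-g^-$ gives $\norm{g^+}\norm{g^-}+(g^+)^Tg^-\ge2\delta^2$. Hence
\[
 T^2/4\ge T^2-\norm{g^+-g^-}^2\ge4\delta^2.
\]
So $L\ge T/2\ge2\delta$, that is, $A(\bar x)\ge\sqrt3$.
\end{proof}

The same calculation settles the remaining range for~\eqref{eq:model}, in any dimension. There every accepted step is a switch and $y_{k+1}=-y_k$ exactly. So for the scaled method, \eqref{eq:theta} and~\eqref{eq:drift} hold without error terms whenever step $k+1$ exists. They give
\[
 \theta_k>0,\qquad\theta_k-\theta_{k+1}\ge\sqrt{3+3r/a^2}-2.
\]
If $a<\sqrt{3r}$, the right side of the last inequality is positive. Since $\theta_0<1$, every run then has fewer than
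\[
 2+\bigl(\sqrt{3+3r/a^2}-2\bigr)^{-1}
\]
steps. It ends with a direction along which no Armijo--Wolfe step exists, which is success in the sense of~\cite{AO2026}. The constant $\sqrt3$ obtained there is thus optimal for~\eqref{eq:model}, while~\eqref{eq:astar} is optimal for convex functions in general.

\end{document}
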